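# Nearly linear lower bounds for deterministic parallel methods for large-scale monotone equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Derivative-free projection methods evaluate the underlying mapping at one point after another. We ask how many iterations a deterministic method can save if, in every round, it may inspect the mapping and all its derivatives at $Q$ points of $R^n$. Put $q=\ln(nQ)$ and assume $q\le n/1200$. For monotone mappings with a concave modulus of continuity $\omega$ and a zero of norm at most $R$, the worst-case residual after $T\le n/(1200q)$ rounds is at least a constant times $\omega(R/\sqrt T)/\sqrt T$. For Lipschitz mappings this is the optimal sequential rate, and at every accuracy the possible saving is a factor $O(q\ln n)$. We obtain corresponding bounds for convex minimization. In particular, the subgradient method remains optimal among deterministic parallel methods for order $n/q$ rounds, whereas randomized methods are known to overtake it after about $\sqrt n$ rounds.

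**MSC:** 90C25; 90C60; 65H10; 47H05

**Keywords:** monotone equations; derivative-free method; parallel complexity; lower bound; convex minimization

## 1 Introduction

Let $F:R^n\to R^n$ be continuous and monotone, and let $C\subseteq R^n$ be closed and convex. We study the cost of finding $x\in C$ with

$$F(x)=0. \tag{1.1}$$

Methods for (1.1) differ in how much they learn about $F$ in one iteration. Projection methods use a few values of $F$. An example is the conjugate gradient family of Feng, Sun and Wang [1], which uses the separating hyperplane technique of [2] and needs neither a Jacobian nor Lipschitz continuity. Newton-type methods use a whole Jacobian, or about $n$ simultaneous evaluations.

For $L$-Lipschitz $F$ with a zero of norm at most $R$, the optimal residual after $T$ sequential evaluations is of order $LR/T$ [3–5]. Derivatives improve this rate if they are themselves Lipschitz continuous; see [6]. Without that extra smoothness, do the cheap iterations of [1] give anything away? Could Jacobians, or much larger batches of evaluations, shorten the computation substantially?

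This question has mostly been studied for convex minimization, where $F$ is a gradient or subgradient. Sequentially, order $n\ln(1/\epsilon)$ evaluations suffice. Nemirovski [7] proved that on the cube, order $(n/\ln(2nQ))^{1/3}\ln(1/\epsilon)$ rounds of $Q$ evaluations are necessary. Bounds for randomized methods and other geometries appear in [8, 9]. Bubeck et al. [10] showed that for polynomial $Q$ the subgradient method is optimal up to about $\sqrt n$ rounds. Beyond that point randomized smoothing is faster [10, 11], so no lower bound that covers randomized methods can extend this range. A nearly linear bound is known for exact submodular minimization [12], but its instances require exponentially small accuracy.

In this paper we show that for deterministic methods the range extends almost to $n$. Let $q=\ln(nQ)\le n/1200$.

* For Lipschitz convex functions and for smooth convex functions, the sequential lower bounds persist up to a factor $e^{-O(qT/n)}$ (Theorem 2.1).
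* For monotone equations with any concave modulus of continuity $\omega$, the worst-case residual is at least $\omega(R/\sqrt T)/(4096\sqrt T)$ as long as $T\le n/(1200q)$ (Theorem 2.2).

For polynomial $Q$, this determines up to logarithmic factors the deterministic parallel complexity of Lipschitz monotone equations and of both convex problems. It also gives a polynomial separation between deterministic and randomized parallel convex minimization. To our knowledge these results are new.

The random orthonormal directions in our construction go back to [7], and the use of a convex "wall" to hide them comes from [10]. Our wall is flat along all revealed directions, and we keep only one tilted tangent plane of it for each point actually evaluated. The resulting gap between deterministic and randomized methods resembles the one for volume computation [13].

Section 2 gives the construction and proves the two theorems. Section 3 compares the bounds with existing methods, and Section 4 concludes.

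## 2 Construction and complexity analysis

Throughout, $n\ge2$, $Q\ge1$, and
$$q=\ln(nQ)\le n/1200.$$
Norms are Euclidean, and $c_1,c_2,\dots$ are positive absolute constants.

A *$(T,Q)$-method* works in $T$ rounds. In each round it chooses between $1$ and $Q$ points of $R^n$, called *queries*, as an arbitrary deterministic function of the previous answers. The answer at $x$ is the germ of the unknown mapping or function at $x$, that is, its restriction to an arbitrarily small neighbourhood. It thus includes the value, the subdifferential of a convex function, and every derivative that exists.

Storage and arithmetic are unrestricted. The output is one of the queries, which can be arranged by adding a round. If a method is undefined on some sequence of answers, we let it query the origin.

We use the following estimate [14]. If $u$ is uniform on the unit sphere of an $m$-dimensional space and $z$ is a fixed vector of that space, then

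$$\Pr\{|\langle u,z\rangle|>\theta\|z\|\}\le 2e^{-m\theta^2/2}. \tag{2.1}$$

Both theorems rest on the following procedure, which is run against the method and produces affine functions.

**Algorithm 2.1**

Step 0. Take $T\le n/2$ and $\theta>0$ with $12q/n\le\theta^2\le1/100$. Put
$$\gamma=1-50\theta^2,\qquad a_t=\gamma^t/\sqrt T,\qquad \sigma=a_T/8,$$
and set $t:=1$.

Step 1. Let $P_t$ be the orthogonal projection onto $E_t=\{u_1,\dots,u_{t-1}\}^\perp$, and let
$$\psi_t(v)=\gamma^t\sqrt{\sigma^2+\|P_tv\|^2}.$$
Receive a list $A_t$ of at most $Q$ *anchors* and a list $V_t\supseteq A_t$ of at most $QT$ *test points*. Both may depend arbitrarily on $u_1,\dots,u_{t-1}$.

Step 2. For $p\in A_t$ put
$$z_p=P_tp,\qquad \nu_p=\sqrt{\sigma^2+\|z_p\|^2},\qquad m_p(v)=\frac{\sigma^2+\langle z_p,v\rangle}{\nu_p}.$$
Let $Z_t\subset E_t$ consist of the vectors $z_p$ and $P_tv-m_p(v)z_p/\nu_p$, for $p\in A_t$ and $v\in V_t$.

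Step 3. Choose a unit vector $u_t\in E_t$ as in Lemma 2.1 below.

Step 4. For $p\in A_t$ put $\alpha_p=\langle u_t,z_p\rangle/\nu_p$ and create the affine function
$$\ell_p(v)=\gamma^t\big[(1+\alpha_p)m_p(v)-\langle u_t,v\rangle\big]. \tag{2.2}$$
If $t<T$, set $t:=t+1$ and go to Step 1. Otherwise put $x^*=\sum_{t=1}^Ta_tu_t$ and stop.

Note that $\|x^*\|\le1$. The function $\psi_t$ is smooth, convex and $1$-Lipschitz, and $\gamma^tm_p$ is its tangent plane at $p$. Formula (2.2) tilts this plane so that it becomes negative at $x^*$. The factor $1+\alpha_p$ makes the resulting error at the test points of order $\theta^2$ rather than $\theta$. This is why about $\theta^{-2}$ rounds can be sustained.

**Lemma 2.1** *Step 3 can be carried out so that, for all $t\le T$ and $z\in Z_t$,*
$$|\langle u_t,z\rangle|\le\theta\|z\|\quad\text{and}\quad|\langle x^*,z\rangle|\le \frac{a_t}{7}\|z\|. \tag{2.3}$$

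*Proof* We have $\|P_tx^*\|^2\le a_t^2/(1-\gamma^2)\le a_t^2/(50\theta^2)$. Hence it suffices to impose, for each $z\in Z_t$, the two conditions
$$|\langle u_t,z\rangle|\le\theta\|z\|,\qquad|\langle P_tx^*,z\rangle|\le\theta\|P_tx^*\|\|z\|.$$

Once $u_1,\dots,u_t$ are fixed, complete them to a uniformly random orthonormal system $u_1,\dots,u_T$. Let $e_t$ be the expected number of violated conditions among those imposed in rounds $1,\dots,t$, and let $e_0=0$.

Fix $u_1,\dots,u_{t-1}$. Then $Z_t$ is a fixed set of at most $Q+Q^2T\le nQ^2$ vectors. Each of $u_t$ and $P_tx^*/\|P_tx^*\|$ is uniform on the unit sphere of $E_t$, and $\dim E_t\ge n/2$. By (2.1), each new condition fails with probability at most $2(nQ)^{-3}$.

So the average of $e_t$ over $u_t$ is at most $e_{t-1}+4/n^2$. Choose $u_t$ for which $e_t$ does not exceed this average. Then $e_T\le2/n<1$. Since $e_T$ is the actual number of violated conditions, it is zero. □

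**Lemma 2.2** *Let $p\in A_t$ and $h_p=(1+\alpha_p)\nabla\psi_t(p)$. Then the following hold.*

(i) *$\ell_p(p)=\psi_t(p)$, $|\alpha_p|\le\theta$, $\nabla\ell_p=h_p-\gamma^tu_t$ and $\|\nabla\ell_p\|\le2$.*

(ii) *For $v\in V_t$ we have $\ell_p(v)\le(1+\theta^2/2)\psi_t(v)$, and $\ell_p(v)\le(1-49\theta^2)\psi_s(v)$ for every $s<t$.*

(iii) *$\langle\nabla\ell_p,x^*\rangle\le-4\gamma^T\sigma$, $\ell_p(0)\le2\sigma$ and $\ell_p(x^*)\le-2\gamma^T\sigma$.*

*Proof* We drop the subscript $p$.

(i) The first equality follows from $m(p)=\nu$ and $\langle u_t,p\rangle=\alpha\nu$. The bound on $\alpha$ is (2.3). Differentiating (2.2) gives the formula for $\nabla\ell$, and
$$\|(1+\alpha)z/\nu-u_t\|^2\le(1+\alpha)^2-2\alpha(1+\alpha)+1\le2.$$

(ii) In $R\times E_t$ consider $\hat v=(\sigma,P_tv)$ and the unit vector $e=(\sigma,z)/\nu$. Then $m(v)=\langle e,\hat v\rangle$. The second component of $\hat v-m(v)e$ is a vector $\zeta\in Z_t$. By (2.2), (2.3) and the Cauchy-Schwarz inequality,
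$$\gamma^{-t}\ell(v)=m(v)-\langle u_t,\zeta\rangle\le m(v)+\theta\|\hat v-m(v)e\|\le\sqrt{1+\theta^2}\,\|\hat v\|.$$
This proves the first bound. The second follows because $\psi_t\le\gamma\psi_s$ for $s<t$.

(iii) By (2.3),
$$\langle\nabla\ell,x^*\rangle\le\gamma^t(2a_t/7-a_t)\le-4\gamma^t\sigma.$$
Also $\ell(0)=\gamma^t(1+\alpha)\sigma^2/\nu\le2\gamma^t\sigma$. Adding the two bounds gives $\ell(x^*)\le-2\gamma^t\sigma$. □

We first treat convex functions. To allow for smoothing, we strengthen the method: a *$(T,Q,\delta)$-method* sees the function on the whole ball of radius $\delta$ about each query.

Call $(T,\delta,\epsilon)$ *resistant* if for every such method there are a convex $1$-Lipschitz $f:R^n\to R$ and a point $x^*$ such that
$$\|x^*\|\le1,\qquad f(0)\le1,\qquad f(x^*)\le-\epsilon,\qquad f(x)\ge0\ \text{ at every query }x.$$

**Lemma 2.3** *For every $T\ge1$ there is a resistant triple $(T,\delta,\epsilon)$ with $\delta\le\epsilon\le1$ and*
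$$\epsilon\ge c_1T^{-1/2}e^{-c_2qT/n},\qquad\delta\ge c_1T^{-3/2}e^{-c_2qT/n}.$$

*Proof* First let $T\le n/2$. Take
$$\theta^2=\max\{12q/n,\ 1/(100T)\},\qquad\epsilon=\gamma^T\sigma,\qquad\delta=\theta^2\epsilon.$$
Run Algorithm 2.1 with $A_t$ the queries of round $t$ and $V_t$ all queries so far. Answer round $t$ according to
$$f_t=\tfrac12\max\{\ell:\ \ell\text{ was created in rounds }1,\dots,t\}.$$

Let $x$ be a query of round $s$, let $\ell_x$ be its affine function, and let $\ell$ be created in a later round. Lemma 2.2 gives
$$\ell(x)\le(1-49\theta^2)\psi_s(x)\le\ell_x(x)-49\delta.$$
Since $\ell-\ell_x$ is $4$-Lipschitz, $\ell<\ell_x$ on the ball of radius $\delta$ about $x$. So $f_T=f_s$ on this ball, and all answers agree with $f=f_T$. The method is deterministic, so it makes exactly these queries when run on $f$.

By Lemma 2.2, $f$ is $1$-Lipschitz and positive at all queries, $f(x^*)\le-\epsilon$, and $f(0)\le1/8$. Finally $\gamma\ge e^{-100\theta^2}$, so
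$$\epsilon=\frac{\gamma^{2T}}{8\sqrt T}\ge\frac{e^{-2-2400qT/n}}{8\sqrt T},\qquad\frac{\epsilon}{100T}\le\delta\le\frac\epsilon{100}.$$

For larger $T$ we nest copies of this construction, in the manner of [7, 15]. Let $(T_0,\delta_0,\epsilon_0)$ be the triple just obtained for $T_0=\lfloor n/2\rfloor$, and let $r=\epsilon_0/16$. We claim that if $(T',\delta',\epsilon')$ is resistant, $\delta'\le\delta_0$ and $\epsilon'\le1$, then $(T_0+T',r^2\delta',r^2\epsilon')$ is resistant.

Take a $(T_0+T',Q,r^2\delta')$-method. Running its first $T_0$ rounds on
$$\bar f=\max\{f_0,\ \|\cdot\|-2\}+\epsilon_0/2$$
defines a $(T_0,Q,\delta_0)$-method for the input $f_0$. Fix the function $f_0$ and the point $x_0^*$ supplied by the first part. For convex $1$-Lipschitz $g$ with $g(0)\le1$, put
$$f^g(v)=\max\Big\{\bar f(v),\ r^2g\Big(\frac{v-(1-r)x_0^*}{r}\Big)\Big\}.$$
This function is convex and $1$-Lipschitz. The second entry of the maximum is at most $r(\|v\|+2)$, and so $f^g(0)\le1$.

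Within distance $\delta_0$ of a query of the first $T_0$ rounds we have
$$\bar f(v)\ge\max\{6r,\ \|v\|-2\}\ge r(\|v\|+2).$$
Hence the first $T_0$ rounds on $f^g$ do not depend on $g$, and the remaining rounds define a $(T',Q,\delta')$-method for $g$. Choose $g$ and $x_1^*$ that resist it. Then $f^g\ge0$ at all queries.

The point $x^*=(1-r)x_0^*+rx_1^*$ has norm at most $1$ and lies within $2r$ of $x_0^*$. Thus $\bar f(x^*)\le-3\epsilon_0/8$, and so $f^g(x^*)\le-r^2\epsilon'$. This proves the claim.

For $T>n/2$ we nest $k=\lceil T/T_0\rceil\le5T/n$ copies. This gives $\delta=r^{2k-2}\delta_0$ and $\epsilon=r^{2k-2}\epsilon_0$. Since $q\ge\ln n$, each of $r,\delta_0,\epsilon_0$ is at least $e^{-O(q)}$, and the lemma follows. □

**Theorem 2.1** *Let $q\le n/1200$, $T\ge1$ and $G,L,R>0$. For every deterministic $(T,Q)$-method the following hold.*

(a) *There is a convex $G$-Lipschitz $f:R^n\to R$, with a minimizer of norm at most $R$, such that every query $x$ satisfies*
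$$f(x)-\min f\ge c_3\frac{GR}{\sqrt T}\,e^{-c_4qT/n}.$$

(b) *There is a convex $f:R^n\to R$, with $L$-Lipschitz gradient and a minimizer of norm at most $R$, such that every query $x$ satisfies*
$$f(x)-\min f\ge c_3\frac{LR^2}{T^2}\,e^{-c_4qT/n},\qquad\|\nabla f(x)\|\ge c_3\frac{LR}{T^2}\,e^{-c_4qT/n}.$$

*Proof* Take the triple of Lemma 2.3. For convex $1$-Lipschitz $g$ put
$$\tilde g=\max\{g,\ \|\cdot\|-2\},\qquad\varphi(x)=\min_v\{\tilde g(v)+\|v-x\|^2/\delta\}.$$
This is local smoothing as in [16]. The Moreau envelope $\varphi$ is convex, has a $(2/\delta)$-Lipschitz gradient and has the same minimizers as $\tilde g$. Also $\tilde g-\delta/4\le\varphi\le\tilde g$, and the minimum is attained within distance $\delta/2$ of $x$. So the germs of $\tilde g$ and $\varphi$ at $x$ are determined by $g$ on the ball of radius $\delta$ about $x$.

For (a) and (b) respectively, take
$$f(x)=\frac{GR}2\,\tilde g(2x/R),\qquad f(x)=\frac{LR^2\delta}8\,\varphi(2x/R).$$
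In each case, running the given method on $f$ is a $(T,Q,\delta)$-method for $g$. Choose $g$ and $x^*$ that resist it. The function $\tilde g$ is coercive and $\tilde g(x^*)\le-\epsilon$, so it has minimizers, all of norm at most $2$.

At each rescaled query $x$ we have $\tilde g(x)-\tilde g(x^*)\ge\epsilon$, which gives (a). Moreover,
$$\varphi(x)-\varphi(x^*)\ge(\|x\|-2)_++\epsilon/2.$$
Dividing by $\|x-x^*\|\le\|x\|+1$ and using convexity, we get $\|\nabla\varphi(x)\|\ge\epsilon/6$. Thus in (b) the error is at least $LR^2\delta\epsilon/16$ and the gradient norm is at least $LR\delta\epsilon/24$. □

Part (b) concerns the monotone equation $\nabla f=0$. General monotone equations have the slower sequential rate $LR/T$. To reach it, we replace the maximum of the affine functions by an equilibrium among them.

Suppose that $t$ rounds of Algorithm 2.1 are complete. Number the affine functions created so far as $\ell_k$, with vectors $h_k$ as in Lemma 2.2, and let $t(k)$ be the round of $\ell_k$. For weights $\lambda$ in
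$$D_t=\Big\{\lambda\ge0:\ \sum_k\lambda_k\le\sigma\Big\}$$
define
$$\Lambda_j=\sum_{t(k)=j}\lambda_k,\qquad M=\sum_j\Lambda_j,\qquad\tau_j=4(\Lambda_1+\dots+\Lambda_j)-\Lambda_j,$$
$$H=\sum_k\lambda_kh_k,\qquad S=\sum_k\lambda_k\nabla\ell_k,\qquad w_k(x,\lambda)=\tau_{t(k)}-\ell_k(x-H).$$

Call $\lambda\in D_t$ an *equilibrium at $x$* if $\langle w(x,\lambda),\lambda'-\lambda\rangle\ge0$ for all $\lambda'\in D_t$. One exists, since a variational inequality with a continuous mapping on a nonempty compact convex set is solvable [17]. The condition is equivalent to the existence of $\pi\ge0$ with

$$w_k+\pi\ge0,\qquad\lambda_k(w_k+\pi)=0\quad\text{for all }k,\qquad\pi(\sigma-M)=0. \tag{2.4}$$

**Lemma 2.4** *Let $\Delta$ denote the difference between the values of a quantity at any two pairs $(x,\lambda)$ and $(x',\lambda')$. Then*
$$\langle\Delta w,\Delta\lambda\rangle+\langle\Delta S,\Delta x\rangle\ge\frac12\Big(\sum_j(\Delta\Lambda_j)^2+\|\Delta S\|^2+\|\Delta H\|^2\Big). \tag{2.5}$$
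*At equilibrium, $S$, $H$ and the $\Lambda_j$ are single-valued continuous functions of $x$. The mapping $F_t(x):=S$ is monotone and $2$-Lipschitz, and $\|F_t\|\le2\sigma$.*

*Proof* The left side of (2.5) equals $\sum_j\Delta\Lambda_j\Delta\tau_j+\langle\Delta S,\Delta H\rangle$. Here
$$\sum_j\Delta\Lambda_j\Delta\tau_j=2(\Delta M)^2+\sum_j(\Delta\Lambda_j)^2.$$
Since $H-S=\sum_j\gamma^j\Lambda_ju_j$ and the $u_j$ are orthonormal,
$$2\langle\Delta S,\Delta H\rangle\ge\|\Delta S\|^2+\|\Delta H\|^2-\sum_j(\Delta\Lambda_j)^2.$$
This proves (2.5).

For two equilibria we have $\langle\Delta w,\Delta\lambda\rangle\le0$, so the right side of (2.5) is at most $\langle\Delta S,\Delta x\rangle$. This gives monotonicity and $\|\Delta S\|\le2\|\Delta x\|$, and then single-valuedness and continuity. The last bound follows from $\|\nabla\ell_k\|\le2$. □

**Theorem 2.2** *Let $\omega:[0,\infty)\to[0,\infty)$ be continuous, concave, nondecreasing and nonzero, with $\omega(0)=0$. Let $R>0$ and $1\le T\le n/(1200q)$. For every deterministic $(T,Q)$-method there is a monotone $F:R^n\to R^n$, with a zero of norm at most $R$ and with*
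$$\|F(x)-F(x')\|\le\omega(\|x-x'\|)\quad\text{for all }x,x',$$
*such that every query $x$ satisfies*
$$\|F(x)\|\ge\frac{\omega(R/\sqrt T)}{4096\sqrt T}.$$
*For $\omega(s)=Ls$ the bound is $LR/(4096\,T)$.*

*Proof* We construct a normalized mapping and rescale it at the end. Take $\theta^2=1/(100T)$, so that $\gamma^T\ge1/2$.

*Choice of the anchors.* Let $x$ be a query of round $t$. Its anchor must be chosen before $u_t$. We obtain it from a provisional equilibrium in which all functions of round $t$ are replaced by the single function $\psi_t$.

The unknowns are weights $\lambda_k^0\ge0$ for $t(k)<t$ and one weight $\Lambda^0\ge0$ for round $t$, with total $M^0\le\sigma$. They define numbers $\tau_j^0$ as above, and a point $p$ by

$$p+\Lambda^0\nabla\psi_t(p)=x-\sum_{t(k)<t}\lambda_k^0h_k. \tag{2.6}$$

This $p$ is a proximal point of $\Lambda^0\psi_t$, so it is unique and continuous in the weights. By [17], the variational inequality with components $\tau^0_{t(k)}-\ell_k(p)$ for $t(k)<t$, and $\tau_t^0-\psi_t(p)$, has a solution. Fix one, let $\pi^0$ be its multiplier as in (2.4), and take its point $p$ as the anchor of $x$.

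Now perform round $t$ of Algorithm 2.1 and answer the queries according to $F_t$. For each query $x$, record the point $y=x-H$ given by an equilibrium in $D_t$ at $x$. The test list $V_t$ consists of the anchors of round $t$ and the points recorded in earlier rounds.

*The recorded point is close to the anchor.* Fix a query $x$ of round $t$, with anchor $p$, equilibrium $\lambda\in D_t$ and recorded point $y$. Let $\ell_i$ be the function created for $p$. Write
$$\psi=\psi_t(p),\qquad\Lambda=\Lambda_t,\qquad d=\|y-p\|.$$

Extend $\lambda^0$ to an element of $D_t$ by giving weight $\Lambda^0$ to $\ell_i$ and weight zero to the other functions of round $t$. Put $x^0=p+H(\lambda^0)$ and $w^0=w(x^0,\lambda^0)$. By (2.6),
$$\|x^0-x\|=\|\alpha_p\Lambda^0\nabla\psi_t(p)\|\le\theta\Lambda^0.$$

We have $w_k^0=\tau^0_{t(k)}-\ell_k(p)$ and $\ell_i(p)=\psi$. Hence $\lambda_k^0(w^0_k+\pi^0)=0$ for all $k$, and $w_k^0+\pi^0\ge0$ for $t(k)<t$. For $t(k)=t$, Lemma 2.2(ii) gives $w_k^0+\pi^0\ge-\theta^2\psi/2$. Since also $\pi^0(M^0-M)\ge0$,
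$$\langle w^0,\lambda-\lambda^0\rangle=\sum_k(w_k^0+\pi^0)\lambda_k+\pi^0(M^0-M)\ge-\tfrac12\theta^2\psi\Lambda.$$

On the other hand $\langle w(x,\lambda),\lambda-\lambda^0\rangle\le0$. Apply (2.5) to $(x,\lambda)$ and $(x^0,\lambda^0)$, and use $2\langle\Delta S,\Delta x\rangle\le\|\Delta S\|^2+\|\Delta x\|^2$. We get
$$(\Lambda-\Lambda^0)^2+\|\Delta H\|^2\le\theta^2\psi\Lambda+\theta^2(\Lambda^0)^2.$$
Because $y-p=\Delta x-\Delta H$ and $(\Lambda^0)^2\le2\Lambda^2+2(\Lambda-\Lambda^0)^2$,
$$d^2\le2\theta^2\psi\Lambda+4\theta^2(\Lambda^0)^2-2(\Lambda-\Lambda^0)^2\le2\theta^2\psi\Lambda+8\theta^2\Lambda^2.$$
Now $\Lambda\le\sigma\le2\psi$, so $d^2\le18\theta^2\psi\Lambda$. The arithmetic-geometric mean inequality yields

$$3d\le\Lambda+41\theta^2\psi. \tag{2.7}$$

*Later rounds do not change the answer.* Let $t(k)>t$. Then $y\in V_{t(k)}$, so Lemma 2.2 gives
$$\ell_k(y)\le(1-49\theta^2)\psi_t(y)\le(1-49\theta^2)\psi+d,\qquad\ell_i(y)\ge\psi-2d.$$
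Extend $\lambda$ by zeros to an element of $D_T$. Then $\tau_{t(k)}=4M$ and $\tau_t=4M-\Lambda$. By (2.7),
$$w_k-w_i=\Lambda+\ell_i(y)-\ell_k(y)\ge8\theta^2\psi>0.$$

By the continuity in Lemma 2.4, these finitely many strict inequalities persist for the extended equilibria at all points near $x$. There $w_k+\pi>w_i+\pi\ge0$, so the extended weights satisfy (2.4) in $D_T$. Thus $F_T=F_t$ near $x$. All answers therefore agree with $F_T$, and the method makes exactly these queries when run on $F_T$.

*The residual.* By Lemma 2.2(iii), $\lambda=0$ is an equilibrium at $x^*$, so $F_T(x^*)=0$.

At the query $x$, either $M=\sigma$ or $\pi=0$. In the second case $w_i\ge0$, and (2.7) gives
$$4M\ge\Lambda+\psi-2d\ge(1-41\theta^2)\psi\ge\sigma/4.$$
So $M\ge\sigma/16$ in both cases. By Lemma 2.2(iii) and $\sigma\ge1/(16\sqrt T)$,
$$\|F_T(x)\|\ge-\langle F_T(x),x^*\rangle\ge2\sigma M\ge\frac1{2048\,T}.$$

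*Rescaling.* Let $r=T^{-1/2}$. Lemma 2.4 gives $\|F_T(x)-F_T(x')\|\le2\min\{\|x-x'\|,r\}$. Put
$$F(x)=\frac{\omega(Rr)}{2r}F_T(x/R).$$
The scaling is known in advance, so we apply the construction to the correspondingly rescaled method. By concavity, $\omega(Rr)\min\{s/(Rr),1\}\le\omega(s)$ for all $s\ge 0$. Hence $F$ has modulus $\omega$, vanishes at $Rx^*$, and has the stated residual at every query. □

The queries were unrestricted. So Theorem 2.2 applies to (1.1) for every $C$ that contains the ball of radius $R$ about the origin.

## 3 Comparison with existing methods

We consider the three unconstrained problems in Table 1, each with a solution of norm at most $R$. Let $N$ be the least $T$ for which some deterministic $(T,Q)$-method meets the target on every instance.

**Table 1 Problems and their parameters**

| Problem | Target | $\kappa$ | $K$ |
|---|---|---|---|
| $L$-Lipschitz monotone equation | $\lVert F(x)\rVert\le\epsilon$ | $LR/\epsilon$ | $\kappa$ |
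| $G$-Lipschitz convex function | $f(x)-\min f\le\epsilon$ | $GR/\epsilon$ | $\kappa^2$ |
| Convex function with $L$-Lipschitz gradient | $f(x)-\min f\le\epsilon$ | $LR^2/\epsilon$ | $\sqrt\kappa$ |

**Corollary 3.1** *Let $q\le n/1200$ and $\kappa\ge2$. For each problem in Table 1,*
$$c_5\min\{K,\ n/q\}\le N\le c_6\min\{K,\ n\ln\kappa\},$$
*and $N\ge c_5\,n\ln\kappa/q$ if $\kappa\ge n^3$. The upper bound is attained by sequential methods that use only values of $F$, or values and subgradients of $f$. Hence batches and derivatives save at most a constant factor if $K\le n/q$, a factor $O(q)$ if $\kappa\ge n^3$, and a factor $O(q\ln n)$ in all cases.*

*Proof* If $N\le n/(1200q)$, Theorems 2.1 and 2.2 show that $N$ is at least a constant times $K$. This is the first lower bound.

Let $\kappa\ge n^3$. For all three problems Theorem 2.1 gives $N^2e^{c_4qN/n}\ge c_3\kappa$. Since $N^2\le2n^2e^{qN/n}$,
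$$(c_4+1)\,qN/n\ge\tfrac13\ln\kappa+\ln(c_3/2).$$
The first lower bound shows that $qN/n$ is bounded below by a positive constant, which absorbs the last term.

The upper bound $O(K)$ is attained by anchored extragradient methods [3, 4], the subgradient method and Nesterov's accelerated method [18], respectively. For minimization, $O(n\ln\kappa)$ is attained by the centre of gravity method [15].

For equations, we combine the latter with a trial point and hyperplane as in [1, 2]; compare [19]. Start from the ball of radius $2R$ about the origin, and let $x$ be the centroid of the current body. If $\|F(x)\|>\epsilon$, put $\rho=\epsilon/(2L)$ and $y=x-\rho F(x)/\|F(x)\|$. Then $\|F(y)-F(x)\|\le\|F(x)\|/2$. So for a zero $x^*$ of norm at most $R$,
$$\langle F(y),x-x^*\rangle\ge\langle F(y),x-y\rangle\ge\rho\|F(x)\|/2\ge\rho\|F(y)\|/3>0.$$
Intersecting the body with $\{v:\langle F(y),v-x\rangle\le0\}$ therefore keeps the ball of radius $\rho/3$ about $x^*$. A cut through the centroid retains at most the fraction $1-1/e$ of the volume [20]. Hence the process stops after $O(n\ln\kappa)$ evaluations. □

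The restriction to deterministic methods cannot be removed from Theorem 2.1(a). For Lipschitz convex functions, the randomized method of [10] uses polynomially many queries and, up to logarithmic factors, $n^{1/3}\kappa^{2/3}$ rounds. At $\kappa=\sqrt n$ this is about $n^{2/3}$ rounds. By Corollary 3.1, every deterministic method with polynomial batches needs $\Omega(n/\ln n)$ rounds at the same accuracy.

A few random bits do not suffice for such a gain. Suppose a method uses at most $b$ random bits and succeeds with positive probability on every instance. Running all its $2^b$ versions side by side gives a deterministic method with batch size $2^bQ$. Our bounds then apply with $q+b\ln2$ in place of $q$, provided this number is at most $n/1200$.

## 4 Conclusion

For Lipschitz monotone equations, and for Lipschitz or smooth convex minimization, Jacobians and polynomial batches of evaluations reduce the worst-case number of rounds of a deterministic method by at most logarithmic factors in $n$. In this sense sequential Jacobian-free iterations lose little. For equations, a lower bound holds for every concave modulus of continuity during order $n/q$ rounds.

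At high accuracy a factor $q=\ln(nQ)$ remains between the upper and lower bounds. We do not know whether a deterministic method can gain this factor.

## References

1. Feng, D, Sun, M, Wang, X: A family of conjugate gradient methods for large-scale nonlinear equations. J. Inequal. Appl. **2017**, 236 (2017)
2. Solodov, MV, Svaiter, BF: A globally convergent inexact Newton method for systems of monotone equations. In: Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods, pp. 355-369. Kluwer (1999)
3. Yoon, T, Ryu, EK: Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm. In: ICML (2021)
4. Lee, S, Kim, D: Fast extra gradient methods for smooth structured nonconvex-nonconcave minimax problems. In: NeurIPS (2021)
5. Park, J, Ryu, EK: Exact optimal accelerated complexity for fixed-point iterations. In: ICML (2022)
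6. Jiang, R, Yoon, T: Anchored extra-proximal methods: optimal higher-order methods for monotone inclusion problems. arXiv:2609.30212 (2026)
7. Nemirovski, A: On parallel complexity of nonsmooth convex optimization. J. Complex. **10**, 451-463 (1994)
8. Balkanski, E, Singer, Y: Parallelization does not accelerate convex optimization: adaptivity lower bounds for non-smooth convex minimization. arXiv:1808.03880 (2018)
9. Diakonikolas, J, Guzmán, C: Lower bounds for parallel and randomized convex optimization. J. Mach. Learn. Res. **21** (2020)
10. Bubeck, S, Jiang, Q, Lee, YT, Li, Y, Sidford, A: Complexity of highly parallel non-smooth convex optimization. In: NeurIPS (2019)
11. Duchi, JC, Bartlett, PL, Wainwright, MJ: Randomized smoothing for stochastic optimization. SIAM J. Optim. **22**, 674-701 (2012)
12. Chakrabarty, D, Graur, A, Jiang, H, Sidford, A: Improved lower bounds for submodular function minimization. In: FOCS (2022)
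13. Bárány, I, Füredi, Z: Computing the volume is difficult. Discrete Comput. Geom. **2**, 319-326 (1987)
14. Ball, K: An elementary introduction to modern convex geometry. In: Flavors of Geometry, pp. 1-58. Cambridge University Press (1997)
15. Nemirovsky, AS, Yudin, DB: Problem Complexity and Method Efficiency in Optimization. Wiley (1983)
16. Guzmán, C, Nemirovski, A: On lower complexity bounds for large-scale smooth convex optimization. J. Complex. **31**, 1-14 (2015)
17. Hartman, P, Stampacchia, G: On some non-linear elliptic differential-functional equations. Acta Math. **115**, 271-310 (1966)
18. Nesterov, Y: Lectures on Convex Optimization, 2nd edn. Springer (2018)
19. Anagnostides, I, Farina, G, Sandholm, T, Zhang, BH: A polynomial-time algorithm for variational inequalities under the Minty condition. arXiv:2504.03432 (2025)
20. Grünbaum, B: Partitions of mass-distributions and of convex bodies by hyperplanes. Pac. J. Math. **10**, 1257-1261 (1960)
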